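# Minimax Variance Estimation in Nonparametric Regression with Unbalanced Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

With repeated measurements, the residual variance of a nonparametric regression can be estimated from the variation within design points or from the variation between them. We determine how much is gained by combining the two. The design consists of $n$ lattice points in $[0,1]^d$, each observed once, together with $r$ further replicates. The mean is $\alpha$-Hölder, and the errors have an unknown law with bounded fourth moment. If the replicates are placed deterministically, no estimator improves in order on the better of the two classical methods. If they are placed at random, a combined estimator can beat both by a power of $n$, and we find the order of the minimax mean squared error for every collection of replication counts. Over all randomized and sequential placements, the optimal order is $(n+r)^{-1}+(n^{4\alpha/d}+rn^{2\alpha/d})^{-1}$. For $\alpha\le d/4$ and $r=o(n)$, efficient estimation is possible if and only if $r/n^{1-2\alpha/d}\to\infty$. A vanishing fraction of replicates therefore removes the smoothness barrier $\alpha=d/4$. We also obtain the optimal rate for a Hölder variance function when $r\le n$, and adaptive confidence intervals that are valid for every mean function with a known bound.

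KEY WORDS: Difference-based estimator; Minimax rate; Randomization; Repeated measurements; Residual variance; Sequential design; Unbalanced design.

## 1 Introduction

Suppose that we observe

$$Y_{ij}=f(x_i)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i, \tag{1}$$

where $x_i\in[0,1]^d$, each $m_i\ge1$, and the errors are i.i.d. with mean zero and variance $\sigma^2$. Both $f$ and the error law are unknown, and the target is $\sigma^2$. Write $N=\sum_i m_i$ for the number of observations and $r=N-n$ for the number of replicates.

The case $r=0$ has been studied at length. Difference-based estimators were developed by Rice (1984), Gasser, Sroka & Jennen-Steinmetz (1986) and Hall, Kay & Titterington (1990). For smooth $f$, those of Tong & Wang (2005) and Tong, Ma & Wang (2013) attain the efficient variance $\mathrm{Var}(\varepsilon^2)/n$. For $\alpha$-Hölder $f$ on a lattice, however, the minimax mean squared error (MSE) has order $n^{-1}+n^{-4\alpha/d}$ (Wang, Brown, Cai & Levine 2008, Cai, Levine & Wang 2009). The root-$n$ rate is thus lost when $\alpha<d/4$. Random design points give better exponents but the same threshold (Robins, Li, Tchetgen & van der Vaart 2008, Shen, Gao, Witten & Han 2020, Aronow & Lopatto 2026, Dobriban, Mukherjee, Robins & Wang 2026).

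When $r\ge1$, the pooled sample variance has MSE $O(1/r)$ whatever $f$ is. Dai, Ma, Tong & Zhu (2015) asked how this within-point information should be combined with differences between points. They constructed an efficient combination for balanced designs and twice differentiable $f$, recommended the sample variance for small samples with rough $f$, and left the theory of unbalanced designs open.

We show that in unbalanced designs the combination can change the rate of convergence. On a lattice, the minimax MSE has order $N^{-1}+\mathcal I^{-1}$, where

$$\mathcal I=\begin{cases} n^{4\alpha/d}+r & \text{for any fixed allocation of the counts},\\[2pt] n^{4\alpha/d}+r+\sum_i\min\{m_i-1,\;n^{2\alpha/(2\alpha+d)}\}^2 & \text{for the same counts allocated at random},\\[2pt] n^{4\alpha/d}+r\,n^{2\alpha/d} & \text{for the best randomized or sequential design}.\end{cases} \tag{2}$$

Under random allocation a design point contributes the *square* of its number of replicates, up to a saturation level. The reason is that the bias of a difference-based estimator is an average, over the design points, of small nonnegative quantities. A few heavily replicated points measure some of these quantities accurately. If those points are a random sample, they estimate the whole average.

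Several ingredients have a history. Correcting a large cheap sample by a small accurate subsample is two-phase sampling (Neyman 1938). That a small variance component is best estimated from groups of inversely proportional size is known in nested designs and nested simulation (Anderson & Crump 1967, Sun, Apley & Staum 2011). Gains in worst-case rate from randomization go back to Bakhvalov (1959). Liu (2027) recently showed that unequal replication improves the rate for a different problem, estimating the distribution of the means of i.i.d. subjects. Our lower bounds start from the device, used by Wang et al. (2008), of disguising values of $f$ as noise. To our knowledge the rates (2) are new when $r>0$.

Section 2 presents the estimators and the minimax rates for given counts. Section 3 gives the optimal bound over all designs and characterizes efficiency. Confidence intervals and variance functions are treated in Sections 4 and 5, and Section 6 concludes. The proofs are in the Appendices.

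## 2 Main Results

Unless stated otherwise, $n=\nu^d$ and the design points form the lattice $\{1/\nu,\dots,1\}^d$. Let $\alpha>0$ and $q=\lceil\alpha\rceil$. The class $\mathcal H(\alpha,L)$ consists of the functions whose partial derivatives of order at most $q-1$ are bounded by $L$, those of order $q-1$ being Hölder with exponent $\alpha-q+1$ and constant $L$.

The minimax risk is $\inf\sup E(\hat\sigma^2-\sigma^2)^2$. The supremum is over $f\in\mathcal H(\alpha,L)$ and all error laws with $E\varepsilon=0$ and $E\varepsilon^4\le K$, where $L,K>0$. Any randomization in the design is independent of the errors and is included in the expectation. In particular, $f$ cannot depend on its outcome.

Throughout,

$$\delta=n^{-\alpha/d},\qquad \lambda=n^{2\alpha/(2\alpha+d)},\qquad \sigma_{\rm o}^2=\frac1n\sum_{i=1}^n\varepsilon_{i1}^2 .$$

The last quantity is the oracle estimator based on the first measurements. The constants $c,C>0$, and those implicit in $\asymp$, depend only on fixed parameters such as $d,\alpha,L,K$. They never depend on $n$, $r$ or the counts. We assume that $n$ exceeds such a constant.

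### 2.1 Fixed Allocation

Let $\bar Y_i$ and $s_i^2$ be the sample mean and variance at $x_i$. The pooled sample variance is $r^{-1}\sum_i(m_i-1)s_i^2$.

**Theorem 1.** *For every deterministic vector $(m_1,\dots,m_n)$, the minimax risk is*

$$\asymp\ \frac1N+\frac1{\delta^{-4}+r}.$$

The rate is attained either by the pooled sample variance or by a difference-based estimator that ignores the replicates. Combining them can improve only the constant.

### 2.2 Random Allocation

Now let a given collection of counts be assigned to the design points by a uniformly random permutation. This covers i.i.d. counts that are independent of the errors, after conditioning on their unordered values.

Write $Y_1(x)$ for the first measurement at a lattice point $x$. For a vector $u$ of nonnegative integers, let $u^{(i)}$ be $u$ with the sign reversed in each coordinate where $x_i$ exceeds $1/2$. Define the $q$th order difference

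$$\nabla_{i,u}Y=\sum_{t=0}^q(-1)^t\binom qt\,Y_1\big(x_i+tu^{(i)}/\nu\big). \tag{3}$$

Let $\hat f_i$ be the average of $Y_{i1}-\nabla_{i,u}Y$ over $u\in\{1,\dots,\lceil\lambda^{1/d}\rceil\}^d$. It uses no observation at $x_i$. Put

$$c_i=\min(m_i-1,\lambda),\qquad A=\sum_{i=1}^nc_i^2 .$$

The value of $A$ does not depend on the permutation. For $r\ge1$, let $w_i=c_i^2/A$ and

$$\hat\sigma^2_{\rm ran}=\frac1n\sum_{i=1}^n(Y_{i1}-\hat f_i)^2-\sum_{i:\,m_i\ge2}w_i\Big\{(\bar Y_i-\hat f_i)^2-\frac{s_i^2}{m_i}\Big\}. \tag{4}$$

The first term uses differences between points. The second uses the replicates to estimate its bias.

**Theorem 2.** *Let arbitrary counts be allocated at random.*

*(a) If $r\ge1$, then $\hat\sigma^2_{\rm ran}$ is unbiased for every function $f$. For $f\in\mathcal H(\alpha,L)$,*

$$E(\hat\sigma^2_{\rm ran}-\sigma_{\rm o}^2)^2\le C\Big(\frac1{n\lambda}+\frac1A\Big).$$

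*(b) The minimax risk is*

$$\asymp\ \frac1N+\frac1{\delta^{-4}+r+A}.$$

For bounded counts $A\asymp r$, so randomization does not change the rate. The gain comes from strong imbalance. In general $A\le r\lambda$, and this order is reached when each replicated point receives about $\lambda$ measurements.

### 2.3 Group Replication

An isolated replicated point can be compared with its neighbors only to squared accuracy $1/\lambda$. Replicating neighbors together does better. The construction in this subsection applies to *arbitrary* design points in $[0,1]^d$.

Let $D$ be the dimension of the space of polynomials of degree less than $q$, and take an integer $b$ with $D<b\le\sqrt n$. Divide $[0,1]^d$ into $\lfloor(n/b^2)^{1/d}\rfloor^d$ equal cubes. Split the points in each cube into groups of size $b$, leaving fewer than $b$ unused.

For each group $g$, choose an orthogonal projection $\Pi_g$ on $\mathbb R^b$, of rank $b-D$, that annihilates the vectors of values of these polynomials. Let $\boldsymbol Y_g$ and $\boldsymbol f_g$ be the vectors of first measurements and of means in $g$. With $G$ the number of groups, put

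$$T=\frac1G\sum_g\frac{|\Pi_g\boldsymbol Y_g|^2}{b-D},\qquad B(f)=\frac1G\sum_g\frac{|\Pi_g\boldsymbol f_g|^2}{b-D}. \tag{5}$$

Then $T$ is a difference-based estimator with bias $B(f)$.

Set $\delta_b=(b^2/n)^{\alpha/d}$, $M=\lceil\delta_b^{-2}\rceil+1$ and $k=\lfloor r/(bM)\rfloor$. Carry out the following steps $k$ times independently.

(i) Draw a group $g$ uniformly at random.

(ii) Measure the whole group $M$ more times, obtaining $\boldsymbol Y^{(1)},\dots,\boldsymbol Y^{(M)}$.

(iii) Compute $U=\{M(M-1)(b-D)\}^{-1}\sum_{j\ne l}\boldsymbol Y^{(j)T}\Pi_g\boldsymbol Y^{(l)}$.

The estimator is $\hat\sigma^2_{\rm grp}=T-\bar U$, where $\bar U$ is the average of the $k$ values of $U$.

**Theorem 3.** *For arbitrary design points and $r\ge bM$, the estimator $\hat\sigma^2_{\rm grp}$ is unbiased for every function $f$. For $f\in\mathcal H(\alpha,L)$,*

$$E(\hat\sigma^2_{\rm grp}-\sigma_{\rm o}^2)^2\le C\Big(\frac1{nb}+\frac{\delta_b^2}n+\frac{b\,\delta_b^2}r\Big),$$

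*where $C$ does not depend on $b$. The result remains true if the error law varies with the design point, provided that the errors are independent with mean zero, variance $\sigma^2$ and fourth moments at most $K$.*

By conditioning on the design points, Theorem 3 also applies to the random design models cited in Section 1, whenever replicates can be taken.

## 3 Optimal Bound over All Designs

A *sequential design with budget $r$* first observes each lattice point once. It then takes at most $r$ further measurements, each at a lattice point chosen from the past data and an independent random seed. All the lattice designs of Section 2 are special cases.

**Theorem 4.** *The infimum of the minimax risk over all sequential designs with budget $r$ is*

$$\asymp\ \frac1{n+r}+\frac1{\delta^{-4}+r\delta^{-2}}.$$

*This order is attained by a randomized design chosen before any data are seen.*

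Suppose next that $r=o(n)$. We call an estimator *efficient* if $\sqrt n(\hat\sigma^2-\sigma_{\rm o}^2)\to0$ in probability, uniformly over the model. It then has the influence function $\varepsilon^2-\sigma^2$ and the limit law $N\{0,\mathrm{Var}(\varepsilon^2)\}$ that are optimal for smooth unknown means (Tong et al. 2013, Dai et al. 2015).

**Theorem 5.** *Assume that $\alpha\le d/4$ and $r=o(n)$.*

*(a) Under a fixed allocation, no estimator is efficient.*

*(b) Under random allocation, an efficient estimator exists if and only if $A/n\to\infty$. In that case $\hat\sigma^2_{\rm ran}$ is efficient.*

*(c) Some sequential design admits an efficient estimator if and only if $r/n^{1-2\alpha/d}\to\infty$. In that case $\hat\sigma^2_{\rm grp}$ is efficient when $b\to\infty$ slowly enough.*

Both estimators thus share the exact unbiasedness of the sample variance while attaining the efficiency bound. Table 1 lists the budgets that Theorems 1, 2 and 4 require for the root-$n$ rate.

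| Design | General $\alpha<d/4$ | $\alpha/d=1/5$ |
|---|---|---|
| Fixed allocation, any counts | $n$ | $n$ |
| Random allocation, bounded counts | $n$ | $n$ |
| Random allocation, best counts | $n^{d/(2\alpha+d)}$ | $n^{5/7}$ |
| Best sequential design | $n^{1-2\alpha/d}$ | $n^{3/5}$ |

Table 1: Order of the number of replicates that is necessary and sufficient for minimax risk $O(1/n)$.

## 4 Confidence Intervals without Smoothness Assumptions

The procedures above are tuned to $\alpha$. Spreading the budget over several replication levels, as in multilevel Monte Carlo (Giles 2008), removes this requirement. Fix any integer $q\ge1$, define $B(f)$ by (5) with $b=D+1$, and put $\gamma_r=(\log r)^3/r$.

**Theorem 6.** *Let $0<\eta<1/4$, let $L$ and $K$ be known, and let $r$ exceed a constant.*

*(a) For arbitrary design points, there are a randomized design with at most $r$ replicates and an interval with the following properties. For every $f$ with $|f|\le L$ and every error law with $E\varepsilon^4\le K$, the interval covers $\sigma^2$ with probability at least $1-\eta$. Its expected length is at most*

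$$C\big[n^{-1/2}+\{\gamma_rB(f)\}^{1/2}+\gamma_r\big].$$

*(b) Under any fixed allocation on the lattice, an interval with this coverage has expected length at least $cr^{-1/2}$ at $f=0$, for some such error law.*

For every $\alpha\le q$ we have $B(f)\le Cn^{-2\alpha/d}$ on $\mathcal H(\alpha,L)$. If also $\alpha\le d/4$ and $n^{1-2\alpha/d}(\log n)^3\le r\le n$, the interval in (a) has expected length $O(n^{-1/2})$. Its coverage does not rely on any smoothness.

## 5 Variance Function Estimation

Now let the errors be independent, with mean zero and fourth moments at most $K$. Suppose that those at $x_i$ have a common law with variance $V(x_i)$, where $V\in\mathcal H(\beta,L)$. The loss is $\int(\hat V-V)^2$. Without replicates, a rough mean contributes the term $n^{-4\alpha/d}$ to the minimax rate (Wang et al. 2008, Cai et al. 2009).

**Theorem 7.** *For $1\le r\le n$ and $f\in\mathcal H(\alpha,L)$, the infimum over sequential designs of the minimax risk for $V$ is*

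$$\asymp\ n^{-2\beta/(2\beta+d)}+\min\Big\{n^{-4\alpha/d},\ \big(rn^{2\alpha/d}\big)^{-2\beta/(2\beta+d)}\Big\}.$$

Hence the same budget $r\asymp n^{1-2\alpha/d}$ removes the effect of the mean on the rate, for every $\beta$.

## 6 Conclusion

For a mean of smoothness below $d/4$, the value of a small number of replicates depends on how they are placed. Under a fixed placement, or with bounded counts, they are worth no more in order than their degrees of freedom. The optimal design measures a few randomly chosen groups of neighboring points many times, and uses them to correct a difference-based estimator.

Our lower bounds concern lattice designs and use the fact that the error law is unknown. We have not established them for errors known to be normal. Exact constants outside the efficient regime, and sharp rates for irregular design points, remain open.

## Appendix 1: Upper Bounds in Theorems 1–4

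Let $\boldsymbol\varepsilon$ have independent centered coordinates with fourth moments at most $K$. For a vector $a$ and a symmetric matrix $Q$, direct expansion gives

$$E(a^T\boldsymbol\varepsilon)^4\le3K|a|^4,\qquad \mathrm{Var}(\boldsymbol\varepsilon^TQ\boldsymbol\varepsilon)\le2K\,\mathrm{tr}(Q^2). \tag{6}$$

The pooled sample variance equals $\boldsymbol\varepsilon^TQ\boldsymbol\varepsilon/r$ for a projection $Q$ of rank $r$, so its MSE is at most $2K/r$. Also $E(\sigma_{\rm o}^2-\sigma^2)^2\le K/n$.

*Proof of Theorem 2(a).* Write $\hat f_i=\sum_la_{il}Y_{l1}$. By construction,

$$a_{ii}=0,\qquad \sum_l|a_{il}|\le2^q,\qquad |a_{il}|\le2^q/\lambda,$$

so $\sum_la_{il}^2\le C/\lambda$. Let $\rho_i=f(x_i)-\hat f_i$. The differences (3) annihilate polynomials of degree less than $q$, so Taylor's theorem gives $|E\rho_i|\le C(\lambda/n)^{\alpha/d}=C\lambda^{-1/2}$. By (6), $E\rho_i^4\le C\lambda^{-2}$.

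For $m_i\ge2$ put $u_i=\{m_i(m_i-1)\}^{-1}\sum_{j\ne l}\varepsilon_{ij}\varepsilon_{il}$. The expression in braces in (4) equals $\rho_i^2+2\rho_i\bar\varepsilon_i+u_i$. Therefore

$$\hat\sigma^2_{\rm ran}-\sigma_{\rm o}^2=\frac2n\sum_i\rho_i\varepsilon_{i1}-\sum_i\Big(w_i-\frac1n\Big)\rho_i^2-2\sum_iw_i\rho_i\bar\varepsilon_i-\sum_{m_i\ge2}w_iu_i. \tag{7}$$

The $\rho_i$ are independent of the permutation. Given them, the second sum has mean zero and variance

$$\frac1{n-1}\sum_i\Big(w_i-\frac1n\Big)^2\sum_i\Big(\rho_i^2-\frac1n\sum_l\rho_l^2\Big)^2 .$$

Its second moment is thus at most $C\lambda^{-2}\sum_iw_i^2$.

For the other sums, condition on the permutation. Each has mean zero for any $f$, which proves unbiasedness. In the third sum substitute $\rho_i=E\rho_i-\sum_{l\ne i}a_{il}\varepsilon_{l1}$. The products $\bar\varepsilon_i\varepsilon_{l1}$ are uncorrelated unless they involve the same pair of points. The second moment of that sum is therefore at most $C\sum_iw_i^2/(\lambda m_i)$. The same argument bounds the second moment of the first term by $C/(n\lambda)$. The last sum has second moment at most $C\sum_iw_i^2/m_i^2$.

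Since $c_i\le\min(m_i,\lambda)$, the last three terms together contribute at most $C\sum_{m_i\ge2}w_i^2/c_i^2=C/A$. ∎

*Proof of Theorem 3.* The cubes have side at most $2(b^2/n)^{1/d}$, and $b/(b-D)\le D+1$. By Taylor's theorem,

$$\mu_g:=|\Pi_g\boldsymbol f_g|^2/(b-D)\le C\delta_b^2 .$$

Let $\Pi$ be the $n\times n$ block diagonal projection formed from the $\Pi_g$, with zeros at the unused points. At most $n/b$ points are unused, so its rank satisfies $p\ge n(1-1/b)(1-D/b)$. Hence $p\ge cn$ and $1/p-1/n\le C/(nb)$. With $\boldsymbol\varepsilon=(\varepsilon_{i1})$,

$$T-B(f)-\sigma_{\rm o}^2=2\boldsymbol f^T\Pi\boldsymbol\varepsilon/p+\boldsymbol\varepsilon^T(\Pi/p-I/n)\boldsymbol\varepsilon .$$

This has mean zero, and $\mathrm{tr}\{(\Pi/p-I/n)^2\}=1/p-1/n$. By (6), for every $f$,

$$E\{T-B(f)-\sigma_{\rm o}^2\}^2\le C\{B(f)+1/b\}/n. \tag{8}$$

Given the selected group, $U$ has mean $\mu_g$ and variance

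$$\frac{4\sigma^2\mu_g}{M(b-D)}+\frac{2\sigma^4}{M(M-1)(b-D)}.$$

Thus $EU=B(f)$ for every $f$, and $EU^2\le C\delta_b^4$ on $\mathcal H(\alpha,L)$. Since $k\ge r/(2bM)$ and $M\le3\delta_b^{-2}$, we get $\mathrm{Var}(\bar U)\le Cb\delta_b^2/r$. Together with (8), this proves the theorem. ∎

*The minimax upper bounds.* If $r\ge n$, the pooled sample variance has risk at most $C/N$. If $r<n$, then $N\asymp n$, and we take $b=D+1$. By (8), $T$ has risk at most $C(n^{-1}+\delta^4)$.

The better of $T$ and the pooled sample variance gives the upper bound in Theorem 1. Adding $\hat\sigma^2_{\rm ran}$ as a third choice gives that in Theorem 2(b). For Theorem 4, use $\hat\sigma^2_{\rm grp}$ if $r\ge bM$ and $T$ otherwise, noting that $bM\asymp\delta^{-2}$. ∎

## Appendix 2: Lower Bounds in Theorems 1 and 2

The following facts serve all the lower bounds.

First, multiplying the data by a constant changes risks only by a constant factor. We may therefore assume that $L$ and $K$ are as large as needed.

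Second, suppose that two priors have values of $\sigma^2$ differing by $\Delta$, and that the resulting laws of the data are within total variation distance (TV) $1/2$. Then the minimax risk is at least $c\Delta^2$ (Le Cam's method). Taking $f=0$ and normal errors with variances $1$ and $1+cN^{-1/2}$ gives the bound $c/N$ under any design. This settles Theorems 1, 2(b) and 4 when $r>n$ or $\alpha>d/4$. In this appendix we assume $r\le n$ and $\alpha\le d/4$.

Third, fix a smooth function $\psi$ with $0\le\psi\le1$, equal to one on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. For $h\le1$, the $\alpha$-Hölder norm of $\sum_{z\in\mathbb Z^d}a_z\psi(\cdot/h-z)$ is at most $Ch^{-\alpha}\max|a_z|$. Let $\phi_i(x)=\psi\{3\nu(x-x_i)\}$. Then $\phi_i(x_l)=1\{i=l\}$, and $\sum_ia_i\phi_i$ has bounded Hölder norm whenever $\max|a_i|\le\delta$.

Let $p_0$ be the density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$.

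**Lemma 1.** *Let $\zeta$ be a finite vector of independent variables, each standard normal or with density $p_0$. Let $v_1,\dots,v_k$ be vectors with disjoint supports, and let $e_1,\dots,e_k$ be independent random signs, independent of $\zeta$. Then, with an absolute constant $C$,*

$$\mathrm{TV}\Big(\zeta+\sum_ie_iv_i,\ \zeta\Big)\le C\Big(\sum_i|v_i|^4\Big)^{1/2}.$$

*Proof.* Both laws are products over the supports. The squared Hellinger distance $H^2$ is subadditive over products and $\mathrm{TV}\le H$. It therefore suffices to show $H\le C|v|^2$ for a single vector $v$.

Let $p$ be the density of $\zeta$ and $p_\pm=p(\cdot\pm v)$. For $a,b\ge0$,

$$0\le\{(a^2+b^2)/2\}^{1/2}-(a+b)/2\le(\sqrt a-\sqrt b)^2/2 .$$

Consequently, with $\partial_v$ the derivative along $v$,

$$H\le\tfrac12\|p_+^{1/4}-p_-^{1/4}\|_4^2+\tfrac12\|p_+^{1/2}+p_-^{1/2}-2p^{1/2}\|_2\le2\|\partial_vp^{1/4}\|_4^2+\tfrac12\|\partial_v^2p^{1/2}\|_2 .$$

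Put $\ell_1=\partial_v\log p$ and $\ell_2=\partial_v^2\log p$. The right side equals

$$\tfrac18(E\ell_1^4)^{1/2}+\tfrac12\{E(\ell_2/2+\ell_1^2/4)^2\}^{1/2}.$$

The logarithmic derivatives of both coordinate densities have moments of all orders. Since $\ell_1$ is a sum of independent centered terms, $E\ell_1^4\le C|v|^4$. Minkowski's inequality gives $E\ell_2^2\le C|v|^4$. ∎

Let the $Z_{ij}$ be standard normal and the $e_{ij}$ random signs, all independent. Let $\mathcal R=\{i:m_i\ge2\}$, so that $\sum_{i\in\mathcal R}m_i\le2r$. Let $0<\tau\le\delta$.

*Proof of Theorem 1.* Compare

$$H_0:\ f=\tau\sum_{i\notin\mathcal R}e_{i1}\phi_i,\quad\varepsilon_{ij}=Z_{ij};\qquad\qquad H_1:\ f=0,\quad\varepsilon_{ij}=Z_{ij}+\tau e_{ij}. \tag{9}$$

The variances differ by $\tau^2$, and the observations outside $\mathcal R$ are the same. Applying Lemma 1 to the remaining coordinates gives $\mathrm{TV}\le C\tau^2\sqrt r$. Take $\tau^4=c/(\delta^{-4}+r)$. ∎

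*Proof of Theorem 2(b).* The prior can no longer depend on $\mathcal R$. We conceal the perturbations at replicated points in a random background function with components at many scales.

*Step 1: the priors.* For $s\ge0$ put

$$h_s=2^{-s}\lambda^{-1/(2\alpha)},\qquad \lambda_s=2^{2sd/3}\lambda ,$$

so that $nh_s^d=2^{-sd}\lambda$. Let $s^*$ be the first $s$ with $4h_s<1/\nu$. With independent $\xi_{sz}$ of density $p_0$, define

$$f_0(x)=\sum_{s=0}^{s^*}\sum_{z}\lambda_s^{-1/2}\xi_{sz}\,\psi(x/h_s-z),$$

keeping the finitely many terms that do not vanish on $[0,1]^d$. Its Hölder norm is at most $C\sum_s2^{-s(d/3-\alpha)}\le C$. Compare

$$H_0:\ f=f_0+\tau\sum_{i=1}^ne_{i1}\phi_i,\quad\varepsilon_{ij}=Z_{ij};\qquad\qquad H_1:\ f=f_0,\quad\varepsilon_{ij}=Z_{ij}+\tau e_{ij}. \tag{10}$$

Neither prior depends on the allocation.

Now condition on the allocation. Let $\zeta$ collect the $\xi_{sz}$ and the $Z_{ij}$, and let $\Lambda$ be the linear map $(\Lambda\zeta)_{ij}=f_0(x_i)+Z_{ij}$. For each $i\in\mathcal R$ we shall choose a vector $v_i$ with

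$$(\Lambda v_i)_{lj}=\tau\,1\{l=i\}. \tag{11}$$

Under both hypotheses the data then have the form

$$Y_{ij}=(\Lambda\tilde\zeta)_{ij}+\tau e_{i1}1\{i\notin\mathcal R\}. \tag{12}$$

Under $H_0$, $\tilde\zeta=\zeta+\sum_{i\in\mathcal R}e_{i1}v_i$. Under $H_1$, $\tilde\zeta$ is obtained from $\zeta$ by adding $\tau e_{ij}$ to $Z_{ij}$ for $i\in\mathcal R$. In both cases $\tilde\zeta$ is independent of the signs outside $\mathcal R$. Under $H_1$, Lemma 1 gives $\mathrm{TV}(\tilde\zeta,\zeta)\le C\tau^2\sqrt r$.

*Step 2: the vectors $v_i$.* Let $S_s(i)$ be the sum of $m_l$ over all $l\ne i$ with $|x_l-x_i|_\infty\le4h_s$. Let $s(i)$ be the first $s$ with $S_s(i)\le\lambda_s$. It exists because $S_{s^*}(i)=0$. Put $\kappa_i=\lambda_{s(i)}$, and call $i\in\mathcal R$ *dominant* if $m_i>\kappa_i$.

If $i$ is not dominant, let $v_i$ equal $\tau$ in the coordinates $Z_{i1},\dots,Z_{im_i}$ and zero elsewhere. These vectors satisfy (11), have disjoint supports, and have $|v_i|^2=\tau^2m_i$.

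If $i$ is dominant, choose $z(i)$ so that $\psi_i=\psi\{\cdot/h_{s(i)}-z(i)\}$ equals one at $x_i$, with $|x_i/h_{s(i)}-z(i)|_\infty\le1/2$. Let $v_i$ equal $\tau\kappa_i^{1/2}$ in the coordinate $\xi_{s(i)z(i)}$, equal $-\tau\psi_i(x_l)$ in each coordinate $Z_{lj}$ with $l\ne i$, and vanish elsewhere. Then (11) holds. The support of $\psi_i$ lies within distance $3h_{s(i)}/2$ of $x_i$, so

$$|v_i|^2\le\tau^2\{\kappa_i+S_{s(i)}(i)\}\le2\tau^2\kappa_i .$$

The vectors of the dominant points also have disjoint supports. Indeed, suppose that the supports of $\psi_i$ and $\psi_l$ meet, for dominant $i\ne l$ with $s(l)\ge s(i)$. Then $|x_l-x_i|_\infty\le3h_{s(i)}$, and we reach the contradiction

$$\kappa_i\ge S_{s(i)}(i)\ge m_l>\kappa_l\ge\kappa_i .$$

Apply Lemma 1 to the two families separately. Adding an independent vector cannot increase TV, so the triangle inequality gives, under $H_0$,

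$$\mathrm{TV}(\tilde\zeta,\zeta)\le C\tau^2\Big\{\sum_{i\in\mathcal R}\min(m_i,\kappa_i)^2\Big\}^{1/2}. \tag{13}$$

*Step 3: averaging over the allocation.* At most $Cnh_s^d$ other lattice points lie within distance $4h_s$ of $x_i$. Given $m_i$, each has expected count at most $N/(n-1)\le4$. By Markov's inequality,

$$P\{s(i)>s\mid m_i\}\le C2^{-sd}\lambda/\lambda_s .$$

It follows that

$$E(\kappa_i^2\mid m_i)\le\lambda^2+C\sum_{s\ge0}\lambda_{s+1}^2\,2^{-sd}\lambda/\lambda_s\le C\lambda^2\sum_{s\ge0}2^{-sd/3}\le C\lambda^2 .$$

The sum in (13) therefore has expectation at most $C\sum_{i\in\mathcal R}\min(m_i,\lambda)^2\le CA$.

Let $\Omega$ consist of the allocation, $\tilde\zeta$ and the signs outside $\mathcal R$. By Jensen's inequality, its laws under $H_0$ and $H_1$ satisfy

$$\mathrm{TV}\le C\tau^2(r+A)^{1/2}. \tag{14}$$

By (12) the data are a function of $\Omega$. Taking $\tau^4=c/(\delta^{-4}+r+A)$ completes the proof. ∎

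## Appendix 3: Lower Bound in Theorem 4

For $|\theta|\le1/2$, let $F_\theta$ put mass $(1+\theta)/4$ at each of $\pm1$ and mass $(1-\theta)/2$ at zero. Given a function $\theta(\cdot)$ bounded by $1/2$, let $P_\theta$ be the law of the seed and the data when

$$f=\delta\sum_i\xi_i\phi_i,\qquad \varepsilon_{ij}=Z_{ij}+\delta\xi'_{ij},\qquad \xi_i\sim F_{-\theta(x_i)},\quad\xi'_{ij}\sim F_{\theta(x_i)},$$

all variables being independent. The error variance at $x_i$ is $1+\delta^2\{1+\theta(x_i)\}/2$.

**Lemma 2.** *Let $|\theta|\le t\le1/2$. Let $\theta'=-\theta$ on a set $S$ and $\theta'=\theta$ elsewhere. Let $r_S$ be the number of replicates taken in $S$. For every sequential design,*

$$\mathrm{TV}(P_\theta,P_{\theta'})^2\le Ct^2\delta^2(E_\theta r_S+E_{\theta'}r_S).$$

*Proof.* For probability vectors $\pi,\pi'$ on $\{-1,0,1\}$, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}\Big\{\sum_u\pi_uN(\delta u,1),\ \sum_u\pi'_uN(\delta u,1)\Big\}\le C\delta^2|\pi-\pi'|^2. \tag{15}$$

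To see this, let $\varphi$ be the standard normal density. The difference of the two mixture densities is $\sum_u(\pi_u-\pi_u')\{\varphi(y-\delta u)-\varphi(y)\}$. Its absolute value is at most $C\delta|\pi-\pi'|(1+|y|)e^{|y|}\varphi(y)$, while each mixture density is at least $ce^{-|y|}\varphi(y)$. This bounds the $\chi^2$ divergence, which dominates KL.

Define an intermediate law $Q$. Under $Q$, the $\xi_i$ and the first errors are generated with $\theta'$, and all later errors with $\theta$.

We first compare $P_\theta$ with $Q$. The first measurements have the same law under both, because $F_{-\theta}*F_\theta$ is unchanged when $\theta$ changes sign. Given the seed and any history, the likelihood factors over the design points. At a point $x_i\in S$, the ratio of the two prior probabilities of $(\xi_i,\xi'_{i1})$ lies in $[e^{-Ct},e^{Ct}]$, and the likelihood given this pair is the same under both laws. The two posterior laws of $\xi_i$ therefore differ by $O(t)$, uniformly in the history. Outside $S$ they coincide.

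A new measurement at $x_i$ is $\delta\xi_i+Z$ plus an independent term with the same law under $P_\theta$ and $Q$. By (15) and the chain rule,

$$\mathrm{KL}(P_\theta,Q)\le Ct^2\delta^2E_\theta r_S .$$

To compare $P_{\theta'}$ with $Q$, reveal all the $\xi_i$, which can only increase the divergence. The laws then differ only in the errors of the replicates in $S$. By (15) again, $\mathrm{KL}(P_{\theta'},Q)\le Ct^2\delta^2E_{\theta'}r_S$. Pinsker's inequality and the triangle inequality finish the proof. ∎

To prove Theorem 4, take $\theta\equiv t$ and $\theta'\equiv-t$, with

$$t=c\min\{1,(\delta^2r)^{-1/2}\}. \tag{16}$$

The errors are then i.i.d., and Lemma 2 gives $\mathrm{TV}\le1/2$. The variances differ by $\delta^2t$, so the risk is at least $c\min(\delta^4,\delta^2/r)$. The term $1/N$ was obtained in Appendix 2. ∎

## Appendix 4: Proof of Theorem 5

*Sufficiency.* In (b) this follows from Theorem 2(a). In (c), let $b\to\infty$ so slowly that $b\le\log n$ and $b^{1+4\alpha/d}n\delta^2/r\to0$. Since $n\delta^4\ge1$, we have $r\delta^2\ge r/(n\delta^2)$, and hence $r\ge bM$ for large $n$. The bound in Theorem 3 is then $o(1/n)$.

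*Necessity in (a) and (b).* In (b), suppose that $A=O(n)$ along a subsequence. Use (9) for (a) and (10) for (b), with $\tau^2=cn^{-1/2}$. Representation (12) also holds for (9), with $f_0=0$ and $\tilde\zeta=\zeta$ under $H_0$. In both cases the two laws of $\Omega$ are within TV distance $1/2$.

Let $\tilde Z_{ij}$ be the $Z$-coordinates of $\tilde\zeta$, and put $W=n^{-1}\sum_i\tilde Z_{i1}^2$. The vector $\tilde Z-Z$ is independent of $Z$ given the allocation. Its squared norm is at most $Cr\tau^2$, since $S_{s(i)}(i)<m_i$ at dominant points. As $r=o(n)$,

$$W=\frac1n\sum_iZ_{i1}^2+o_p(\tau^2).$$

Thus $\sigma_{\rm o}^2-W$ is $o_p(\tau^2)$ under $H_0$ and $\tau^2+o_p(\tau^2)$ under $H_1$. If $\hat\sigma^2$ were efficient, the event $\{\hat\sigma^2-W>\tau^2/2\}$ would give a consistent test based on $\Omega$. This contradicts the TV bound.

*Necessity in (c).* Suppose that $r=O(n\delta^2)$ along a subsequence. With $t$ as in (16), $\delta^2t\ge cn^{-1/2}$. Under $P_\theta$ with $\theta\equiv\pm t$,

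$$\frac1n\sum_iY_{i1}^2-\sigma_{\rm o}^2=\frac{\delta^2(1-\theta)}2+O_p(\delta n^{-1/2}).$$

Replacing $\sigma_{\rm o}^2$ by an efficient estimator would give a consistent test between two laws within TV distance $1/2$, which is impossible. ∎

## Appendix 5: Proof of Theorem 6

(a) Since $b=D+1$, we have $\Pi_g=a_ga_g^T$ for a unit vector $a_g$. Let $y_g=a_g^T\boldsymbol f_g$. Then $|y_g|\le L\sqrt b$, and $B=B(f)$ is the average of the $y_g^2$. Each new measurement of group $g$ gives an unbiased observation of $y_g$ with variance $\sigma^2\le\sqrt K$.

Let $\ell$ be the first odd integer exceeding $24\log r$. For $s\ge0$, take $\ell$ averages, each of $\lceil4\sqrt K\rceil4^s$ new observations of $y_g$. Let $\hat y_s$ be their median, truncated to $[-L\sqrt b,L\sqrt b]$. The inequalities of Chebyshev and Hoeffding give $P(|\hat y_s-y_g|>2^{-s})\le r^{-3}$.

Put $X_s=(|\hat y_s|-2^{-s})_+^2$ and $X_{-1}=0$. When $|\hat y_s-y_g|\le2^{-s}$, we have $0\le y_g^2-X_s\le4|y_g|2^{-s}$. Hence, for all $s\ge-1$,

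$$E(X_s-y_g^2)^2\le C(4^{-s}y_g^2+r^{-3}). \tag{17}$$

For each $s=0,\dots,J$, draw $4^{J-s}$ groups independently and uniformly, and average $X_s-X_{s-1}$ over them, always using new measurements. Let $\hat B$ be the sum of these $J+1$ averages. The cost is at most $C\ell(J+1)4^J$. Choose the largest $J$ for which this is at most $r$. Then $(J+1)4^{-J}\le C\gamma_r$.

The expectations telescope, so (17) bounds the squared bias of $\hat B$ by $C(4^{-J}B+r^{-3})$. It bounds the variance of each of the $J+1$ independent averages by the same quantity. Therefore

$$E(\hat B-B)^2\le C(\gamma_rB+\gamma_r^2). \tag{18}$$

By (8), (18) and Chebyshev's inequality, with probability at least $1-\eta$,

$$|T-B-\sigma^2|\le Cn^{-1/2}\qquad\text{and}\qquad|\hat B-B|\le C\{(\gamma_rB)^{1/2}+\gamma_r\}.$$

The second inequality implies $B\le2\hat B_++C\gamma_r$. For a sufficiently large constant $C$, the interval

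$$T-\hat B\ \pm\ C\{n^{-1/2}+(\gamma_r\hat B_+)^{1/2}+\gamma_r\}$$

therefore has the required coverage. By (18), $E\hat B_+\le C(B+\gamma_r)$, and Jensen's inequality gives the bound on the expected length.

(b) Use (9) with $\tau^2=cr^{-1/2}$. The restriction $\tau\le\delta$ is not needed, because $f$ only has to be bounded. Under $H_1$, where $f=0$, the interval contains both $1$ and $1+\tau^2$ with probability at least $1/2-2\eta$. ∎

## Appendix 6: Proof of Theorem 7

Put $n_1=r\delta^{-2}$.

*Upper bound.* Let $T_i=\nabla_{i,u}Y\cdot\nabla_{i,u'}Y$, with $u=(1,0,\dots,0)$ and $u'=(q+1)u$. The two differences share only the observation $Y_{i1}$. Hence

$$ET_i=V(x_i)+\mu_i,\qquad \mu_i=\nabla_{i,u}f\cdot\nabla_{i,u'}f,\qquad|\mu_i|\le C\delta^2 .$$

Each $T_i$ has bounded variance and is independent of all but a bounded number of the others.

For a bandwidth $h$ with $h\to0$ and $h\nu\to\infty$, let $W_i(x)$ be the tensor products of the one-dimensional local polynomial weights of degree $\lceil\beta\rceil-1$. They reproduce polynomials of that degree, vanish when $|x_i-x|_\infty>h$, and satisfy $|W_i(x)|\le C/(nh^d)$ (Tsybakov 2009, Section 1.6). The estimator $\sum_iW_i(x)T_i$ then has risk at most

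$$C\{h^{2\beta}+(nh^d)^{-1}+\delta^4\}.$$

With $h=n^{-1/(2\beta+d)}$ this gives the bound with $\delta^4$ in place of the minimum. If $r\le C\delta^{-2}$ nothing more is needed, since then $n_1^{-2\beta/(2\beta+d)}\ge1/n_1\ge c\delta^4$.

Otherwise, draw $k\asymp r\delta^2$ independent uniform indices $I_1,\dots,I_k$. At each, estimate the two differences of $f$ from separate sets of $\lceil\delta^{-2}\rceil$ new measurements per point, and let $U_l$ be the product of the two estimates. Then $E(U_l\mid I_l)=\mu_{I_l}$ and $E(U_l^2\mid I_l)\le C\delta^4$. The estimator

$$\hat V(x)=\sum_iW_i(x)T_i-\frac nk\sum_{l=1}^kW_{I_l}(x)U_l$$

has mean $\sum_iW_i(x)V(x_i)$. Its variance is at most

$$\frac C{nh^d}+\frac{C\delta^4}{kh^d}\le\frac C{\min(n,n_1)h^d}.$$

Taking $h=\min(n,n_1)^{-1/(2\beta+d)}$, and using the better of the two estimators, proves the upper bound.

*Lower bound.* Divide $[0,1]^d$ into $p^d$ equal cubes with centers $z_l$. For $\omega\in\{-1,1\}^{p^d}$ put

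$$g_\omega(x)=\sum_l\omega_l\,\psi\{3p(x-z_l)\}.$$

We use Assouad's lemma in its averaged form. If the variance function under $\omega$ is a constant plus $\Delta g_\omega/2$, then the maximal risk is at least $c\Delta^2(1-\overline{\mathrm{TV}})$. Here $\overline{\mathrm{TV}}$ is the average TV distance over pairs of sign vectors that differ in one coordinate. The variance functions below belong to $\mathcal H(\beta,L)$ because $\Delta\le p^{-\beta}$.

First use the laws $P_\theta$ of Appendix 3 with $\theta=tg_\omega$, where

$$p=\lceil n_1^{1/(2\beta+d)}\rceil,\qquad \Delta=\delta^2t=c\min(\delta^2,p^{-\beta}).$$

Apply Lemma 2 with $S$ equal to each cube in turn. The numbers $r_S$ sum to at most $r$, so

$$\overline{\mathrm{TV}}^{\,2}\le Ct^2\delta^2r/p^d=C\Delta^2n_1/p^d\le1/4 .$$

This gives the lower bound $c\min\{\delta^4,n_1^{-2\beta/(2\beta+d)}\}$.

Next take $f=0$ and normal errors with variance $1+\Delta g_\omega/2$, where $p=\lceil n^{1/(2\beta+d)}\rceil$ and $\Delta=cp^{-\beta}$. Each observation in the altered cube contributes at most $C\Delta^2$ to the divergence. The chain rule and Pinsker's inequality give $\overline{\mathrm{TV}}^{\,2}\le C\Delta^2N/p^d\le1/4$, since $N\le2n$. This gives the lower bound $cn^{-2\beta/(2\beta+d)}$ and completes the proof. ∎
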